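# A nested contour integral-based eigensolver with output-sensitive cost for sparse generalized and nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual contour integral-based eigensolvers obtain $m$ interior eigenvalues of a problem of order $n$ from a few factorizations and at least $m$ linear solves, so they need at least $nm$ operations. We show that these solves can be eliminated. Let $T(z)$ be a sparse pencil or, more generally, a combination of a fixed number of sparse matrices with coefficients holomorphic on $|z|\le3$, scaled to norm at most one. Suppose that a tree decomposition with bags of size at most $w$ is given. Let $W$ be the cost of one factorization by dense operations on the bags, with matrix multiplication exponent $\omega$. With high probability, our algorithm approximates within $\varepsilon$ all eigenvalues in the unit disc of $T+E$, for a constant matrix $E$ with $\|E\|\le\varepsilon$, in $(W+mw^{\omega-1})\,\mathrm{polylog}(n/\varepsilon)$ bit operations. Here $m$ counts the eigenvalues of $T+E$ in $|z|\le2$. No symmetry, diagonalizability or spectral gap is assumed. For $m\le w$, the cost is that of polylogarithmically many factorizations.

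## 1 Introduction

We study the computation of the eigenvalues of

$$
T(\lambda)x=0,\qquad x\in\mathbb C^n\setminus\{0\},\qquad T(z)=\sum_{l=1}^d f_l(z)A_l, \tag{1}
$$

that lie in a disc $\Omega$. The matrices $A_l$ are sparse and the functions $f_l$ are holomorphic. The main example is $T(z)=zB-A$, which may have Jordan blocks and infinite eigenvalues.

Sakurai and Sugiura [2] reduced such interior problems for pencils to small dense problems by integrating the resolvent along the boundary of $\Omega$. The FEAST eigensolver [3] and the nonlinear methods [4, 5] rest on the same principle; see [6, 7] for recent convergence theory. Imakura, Du and Sakurai [1] organized five of these methods into a map. They showed that each is a projection method on a subspace built from $L$ right-hand sides, $N$ quadrature points and $M$ moments.

Their experiments also show where the time goes. Increasing $M$ and decreasing $L$ reduces the cost of the solves, until the LU factorizations take 126 of 166 seconds. This suggests asking whether many interior eigenvalues can be had for the price of the factorizations alone. No method on the map achieves this asymptotically. Its subspace must have dimension at least $m$, so it solves at least $m$ systems of order $n$.

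Several other approaches exploit sparsity. Automated multilevel substructuring [8] approximates the low modes of definite pencils by truncating the modes of substructures. Kalantzis and coauthors combine partitioning with rational filters [9, 10]. Divide-and-conquer methods compute the whole spectrum of symmetric tridiagonal and hierarchically low-rank matrices [11, 12]. For general dense matrices, Banks, Garza-Vargas, Kulkarni and Srivastava [13] obtain a small backward error in nearly matrix multiplication time by first adding a random perturbation. Sparse perturbations with a similar effect are studied in [14].

In this paper, we answer the question by placing the contour integrals inside the elimination. For a tree decomposition of the sparsity graph with bags $\mathcal B_t$, put

$$
w=\max_t|\mathcal B_t|,\qquad W=\sum_t|\mathcal B_t|^\omega,\qquad W_2=\sum_t|\mathcal B_t|^2 .
$$

Thus $W$ is the operation count of a multifrontal factorization with dense fronts, and $W_2$ is that of one forward and back substitution. Under the normalization of Section 2.1, Theorem 3 computes with high probability the eigenvalues in $\Omega$ of a nearby problem $T+E$ in

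$$
\widetilde O\bigl(W+m\,w^{\omega-1}\bigr) \tag{2}
$$

bit operations. Here $m$ counts the eigenvalues of $T+E$ in the disc of twice the radius. We know of no earlier worst-case bound of this form. Nested dissection [15] with $\omega=2.38$ gives the following orders.

| Sparsity pattern | $m$ | One factorization | $m$ solves, at least | Bound (2) |
|---|---|---|---|---|
| two-dimensional grid | $n^{1/2}$ | $n^{1.19}$ | $n^{1.5}$ | $n^{1.19}$ |
| three-dimensional grid | $n^{2/3}$ | $n^{1.59}$ | $n^{1.66}$ | $n^{1.59}$ |

The stored data also yield a backward stable solve at any shift in $\Omega$, or an approximate eigenvector, in $\widetilde O(W_2)$ operations. After a change of one entry, chosen independently of the random bits, the eigenvalues can be updated in $\widetilde O((m+w)w^{\omega-1})$ operations. The exponent for two-dimensional grids cannot be lowered without lowering that of the dense eigenvalue problem.

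These are complexity results. The logarithmic factors are large, and the gains in the table depend on fast matrix multiplication. The matrix $E$ is small in norm but need not be sparse, although it can be made diagonal for complex symmetric problems.

The main obstacle to (2) is that a subproblem may have far more eigenvalues in $\Omega$ than the whole problem. For example, three times the cyclic shift has no eigenvalue in $|z|\le2$, while all its proper principal submatrices are nilpotent. We remove this obstacle by an interlacing theorem for perturbed non-Hermitian and nonlinear problems (Theorem 2).

Several tools are borrowed. Regularization by a random perturbation and a grid follows [13]. Our probabilistic estimates are in the spirit of Aizenman and Molchanov [16] and Minami [17], and we count eigenvalues through logarithmic potentials as Girko does [18]. Representing distant poles by samples on a circle comes from fast multipole methods [19]. The small eigenproblems combine Cauchy integral approximation [20] with a standard linearization of rational problems [21].

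Section 2 describes the algorithm. Section 3 establishes the properties of the perturbed subproblems, and Section 4 analyzes the error and the cost. Section 5 derives the consequences listed above, and Section 6 concludes.

We use the following notation. Norms are spectral or Euclidean, and $\mathbb D_r=\{z:|z|\le r\}$. We fix any $\omega\le3$ larger than the exponent of matrix multiplication; stable multiplication then costs $O(p^\omega)$ for order $p$ [22]. For $0<\varepsilon\le1/2$, put $\kappa=nd/\varepsilon$. The symbol $\widetilde O$ hides a factor $(d\log\kappa)^{O(1)}$. A quantity is *moderate* if it is at most $\kappa^{O(1)}$, with an absolute constant in the exponent. The letter $K$ denotes a moderate number that may change from line to line.

## 2 The nested contour integral-based eigensolver

### 2.1 Theoretical preparation

After shifting and scaling, let $\Omega=\mathbb D_1$. We make the following assumptions throughout.

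* The $f_l$ are holomorphic near $\mathbb D_3$, $\sum_l|f_l|\le1$ on $\mathbb D_3$, and $\|A_l\|\le1$.
* An entry of $A_l$ or a value of $f_l$ can be obtained to $b$ bits in $(b\log\kappa)^{O(1)}$ bit operations on a random access machine.
* We are given a tree with at most $n$ vertices $t$ and nonempty bags $\mathcal B_t\subset\{1,\dots,n\}$. The bags containing any given index form a nonempty subtree. Indices $i$ and $j$ share a bag whenever some $(A_l)_{ij}\ne0$.

In particular, $\|T\|\le1$ on $\mathbb D_3$ and $\|T'\|\le1$ on $\mathbb D_2$.

Small dense problems are solved by the following result.

**Theorem 1** ([13, Theorem 1.6]). *Given $C\in\mathbb C^{p\times p}$ with $\|C\|\le1$ and $0<\delta<1$, a randomized algorithm returns, with probability at least $1-14/p$, a matrix $S$ and a diagonal matrix $\Lambda$ such that*

$$
\|C-S\Lambda S^{-1}\|\le\delta,\qquad \|S\|\,\|S^{-1}\|\le32p^{2.5}/\delta .
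$$

*It uses $O(p^\omega\log^2(p/\delta))$ operations on numbers of $O(\log^4(p/\delta)\log p)$ bits.*

Both inequalities can be certified up to factors $p^{O(1)}$, by inverting $S$ with the Newton–Schulz iteration and computing Frobenius norms of the residuals. For $p\ge28$, therefore, $O(\log(1/u))$ repetitions reduce the failure probability to any given $u$.

On a circle with center $o$ and radius $r$, we use the quadrature points $z_j=o+re^{2\pi\mathrm ij/N}$, $1\le j\le N$.

**Proposition 1.** *Let $0<\beta<1$. Let $H$ be holomorphic with $\|H\|\le H_{\max}$ on $|z-o|\le r/\beta$, and let $\|\widehat H_j-H(z_j)\|\le\alpha$. Then, for $|z-o|\le\beta r$,*

$$
\Bigl\|H(z)-\frac1N\sum_{j=1}^N\frac{z_j-o}{z_j-z}\,\widehat H_j\Bigr\|\le\frac{\alpha}{1-\beta}+\frac{3H_{\max}\beta^N}{(1-\beta)^2}.
$$

*Proof.* Take $o=0$ and $r=1$. The first term follows from $|z_j-z|\ge1-\beta$. Expanding $z_j/(z_j-z)$ in a geometric series gives

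$$
\frac1N\sum_{j=1}^N\frac{z_j}{z_j-z}\,z_j^k=\frac{z^{k\bmod N}}{1-z^N}.
$$

For $k<N$, this is the filter identity of [1, Proposition 1]. The right-hand side differs from $z^k$ by at most $\beta^N/(1-\beta)$ if $k<N$, and by at most $2/(1-\beta)$ otherwise. The $k$th Taylor coefficient of $H$ has norm at most $H_{\max}\beta^k$. Summation over $k$ gives the second term. ∎

### 2.2 The hierarchy of subproblems

We first balance the tree by the standard centroid decomposition. Each *node* $v$ of the hierarchy is a subtree $\mathcal T_v$ of the given tree, and the root is the whole tree. Choose $t_v\in\mathcal T_v$ whose removal leaves components with at most half as many vertices. These components are the children of $v$. The hierarchy has at most $n$ nodes and height $h\le\log_2n$. The letter $c$ always ranges over the children of $v$.

We define three index sets.

* $J_v$ consists of the indices all of whose bags belong to $\mathcal T_v$.
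* $I_v=J_v\cap\mathcal B_{t_v}$.
* $P_v$ consists of $I_v$ and the indices that occur both inside and outside $\mathcal T_v$.

Then $J_v$ is the disjoint union of $I_v$ and the sets $J_c$, and no entry of any $A_l$ couples two different sets $J_c$. An index outside $J_c$ that is coupled to $J_c$ belongs to $P_c$.

Let $w_v=\max_{t\in\mathcal T_v}|\mathcal B_t|$. Each tree edge leaving $\mathcal T_v$ ends at the centroid of a different ancestor, so there are at most $h$ such edges. Each index of $P_v\setminus I_v$ lies in the inner bag of one of them. Moreover, nodes of equal depth are disjoint subtrees. Hence

$$
|P_v|\le(h+1)w_v,\quad w_c\le w_v,\quad \sum_{\operatorname{depth}v=k}w_v^\omega\le W,\quad\sum_{\operatorname{depth}v=k}w_v^2\le W_2. \tag{3}
$$

Let $U_v$ have as labeled columns the restrictions to $J_v$ of

$$
e_i,\quad A_le_i,\quad A_l^{\mathrm H}e_i\qquad(i\in P_v,\ 1\le l\le d).
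$$

It has $s_v=(2d+1)|P_v|=\widetilde O(w_v)$ columns, each of norm at most one. They need not be independent. The rows of $U_v$ indexed by $J_c$ equal $U_cR_c$, where $R_c$ is the zero-one matrix that matches equal labels. We write $V_v$ for the rows indexed by $I_v$. Only $V_v$ is formed explicitly.

Let $\Pi$ be the coordinate projector onto $I_v$, and let $T[J]$ denote a principal submatrix. On $\mathbb C^{J_v}$,

$$
T[J_v]-\Bigl(I\oplus\bigoplus_cT[J_c]\Bigr)=T[J_v]\Pi+\Pi T[J_v]-\Pi(T[J_v]+I)\Pi=U_v\Theta_v(z)U_v^{\mathrm H}.
$$

Here each entry of $\Theta_v$ is $0$, $f_l(z)$ or $-T_{ij}(z)-\delta_{ij}$. These entries are bounded by $2$ on $\mathbb D_3$, and their derivatives by $4$ on $\mathbb D_{5/2}$.

We now perturb every $\Theta_v$. Let $q=\sum_vs_v^2$ and $\gamma=\varepsilon/(8q)$. Let $\Xi_v$ be $s_v\times s_v$ matrices whose entries $\xi_1,\dots,\xi_q$ are independent and uniform on the complex square of side one centered at $0$. The algorithm reads only their leading bits. Define recursively

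$$
\Psi_v=\Theta_v+\gamma\Xi_v,\qquad T_v^0=I\oplus\bigoplus_cT_c,\qquad T_v=T_v^0+U_v\Psi_vU_v^{\mathrm H}. \tag{4}
$$

At the root, $T_v=T+E$. The constant matrix $E$ is a sum of $q$ terms of norm at most $\gamma$, so $\|E\|\le\varepsilon/8$.

Put $p_v=\det T_v$ and $p_v^0=\det T_v^0=\prod_cp_c$, where an empty determinant equals one. The algorithm works with the small matrix functions

$$
G_v=U_v^{\mathrm H}T_v^{-1}U_v,\qquad D_v=U_v^{\mathrm H}(T_v^0)^{-1}U_v=V_v^{\mathrm H}V_v+\sum_cR_c^{\mathrm H}G_cR_c. \tag{5}
$$

Thus $G_v$ is a two-sided projection of a resolvent, as in the block SS–Hankel method of [1, Section 2.2.1]. The resolvent identity gives $G_v=D_v-D_v\Psi_vG_v$. Direct multiplication and Sylvester's determinant identity then give

$$
F_v:=\begin{pmatrix}I&D_v\\-\Psi_v&I\end{pmatrix},\quad
F_v^{-1}=\begin{pmatrix}I-G_v\Psi_v&-G_v\\ \Psi_v-\Psi_vG_v\Psi_v&I-\Psi_vG_v\end{pmatrix},\quad
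\det F_v=\frac{p_v}{p_v^0}. \tag{6}
$$

Passing from the children to $v$ therefore amounts to inverting one matrix function of order $2s_v$.

### 2.3 Contours and tables

A *box* is a closed dyadic square. Let $\theta$ be the largest power of two not exceeding $1/(16h+24)$. For $0\le k\le h+1$, let $\Gamma_k$ be the circle $|z|=r_k:=1+8k\theta$. Let $Z_k$ be the union of the boxes of side $\theta$ that meet $\mathbb D_{r_k+2\theta}$. Then

$$
\Omega\subset\mathbb D_{r_k+2\theta}\subset Z_k\subset\mathbb D_{r_k+4\theta}\subset\mathbb D_{3/2}.
$$

A *cell* is a box of side $\eta$ contained in $Z_{h+1}$, where $\eta\le\theta$ is chosen in Proposition 3. For a box $Q$ of side $a$, let $Q^*$ be the concentric square of side $5a$, and let $\Gamma_Q$ be the concentric circle of radius $3a/2$. We use a working accuracy $u$, chosen in Theorem 3, and $N=\lceil2\theta^{-1}\ln(1/u)\rceil$ quadrature points.

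Let $F$ be $G_v$ or $F_v-I$. By its *poles* we mean the zeros of $p_v$ or $p_v^0$, respectively, even where the residue vanishes. With high probability, those in $Z_{h+1}$ are simple zeros. For a union $Z$ of cells, set

$$
\operatorname{reg}_ZF(z)=F(z)-\sum_{\text{poles }\lambda\in Z}\frac{\operatorname{Res}_\lambda F}{z-\lambda}.
$$

**Definition 1.** The *table* of $F$ for $(Z,\Gamma)$ consists of the poles in $Z$, their residues, and the values of $\operatorname{reg}_ZF$ at the quadrature points of $\Gamma$. A computed table has *error $\alpha$* if its items correspond one-to-one to the exact items and differ from them by at most $\alpha$. Computed residues are stored as products $xy^{\mathrm H}$, scaled so that $1/2\le\|x\|\le1$ or $x=y=0$.

Proposition 1 evaluates $\operatorname{reg}_ZF$ from a table in two situations. In both, the required larger disc lies in $Z$, and $\beta^N\le u$.

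* For $(Z_{k+1},\Gamma_{k+1})$, take $\beta=1-\theta/2$. The evaluation is valid on $\mathbb D_{r_{k+1}-\theta}$. This disc contains $Q^*$ for every box $Q\subset Z_k$ of side $\theta$.
* For $(Q^*,\Gamma_Q)$, take $\beta=3/4$. The evaluation is valid within distance $9a/8$ of the center of $Q$. This disc contains $Q$ and the circle $\Gamma_{Q'}$ of each quarter $Q'$ of $Q$. Also, $(Q')^*\subset Q^*$.

We can therefore *restrict* a table from $Z$ to the next smaller square $Q^*$. We keep the poles in $Q^*$ and evaluate on $\Gamma_Q$ the identity

$$
\operatorname{reg}_{Q^*}F(z)=\operatorname{reg}_ZF(z)+\sum_{\text{poles }\lambda\in Z\setminus Q^*}\frac{\operatorname{Res}_\lambda F}{z-\lambda}. \tag{7}
$$

### 2.4 The algorithm

Consider a computed table of $F_v-I$ for $(Q^*,\Gamma_Q)$, with poles $\widehat\mu_i$, residues $x_iy_i^{\mathrm H}$ and values $\widehat H_j$. It defines the rational function

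$$
\widehat F(z)=I+\sum_i\frac{x_iy_i^{\mathrm H}}{z-\widehat\mu_i}+\frac1N\sum_{j=1}^N\frac{z_j-o}{z_j-z}\widehat H_j=I+X(zI-\Delta)^{-1}Y. \tag{8}
$$

The diagonal matrix $\Delta$ contains each $\widehat\mu_i$ once and each $z_j$ exactly $2s_v$ times. The block columns of $X$ are $x_i$ and $N^{-1/2}I$. The block rows of $Y$ are $y_i^{\mathrm H}$ and $-N^{-1/2}(z_j-o)\widehat H_j$.

With $C=\Delta-YX$ and $R=(zI-\Delta)^{-1}$, the Woodbury and Sylvester identities give

$$
\begin{gathered}
\widehat F^{-1}=I-X(zI-C)^{-1}Y,\qquad (zI-C)^{-1}=R-RY\widehat F^{-1}XR,\\
\det(zI-C)=\det(zI-\Delta)\det\widehat F .
\end{gathered} \tag{9}
$$

After scaling, Theorem 1 provides $S$ and $\Lambda$ with $\|C-S\Lambda S^{-1}\|\le u$. In view of (6) and (9), we approximate $G_v$ on $Q$ by

$$
\widehat G_Q(z)=\text{the upper right }s_v\times s_v\text{ block of }(XS)(zI-\Lambda)^{-1}(S^{-1}Y). \tag{10}
$$

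Each diagonal entry of $\Lambda$ contributes a term of rank at most one.

**Algorithm 1** (The nested eigensolver).

*Input:* $T$, a tree decomposition and $\varepsilon$.
*Output:* the poles in the table of the root.

Build the hierarchy and draw the matrices $\Xi_v$. Process the nodes with children before parents. At a node $v$ of depth $k$, do the following.

1. Assemble the table of $F_v-I$ for $(Z_{k+1},\Gamma_{k+1})$ from the tables of the $G_c$, using (5) and (6).
2. Restrict it to $(Q^*,\Gamma_Q)$ for every box $Q\subset Z_k$ of side $\theta$. While some $Q$ is larger than a cell and its table has more than $25s_v$ poles, replace $Q$ by its four quarters and restrict again.
3. For every remaining box $Q$, compute and store (10). Record the entries of $\Lambda$ that lie in $Q$, with their residues in (10).
4. At each quadrature point of $\Gamma_k$, evaluate (10) in a box containing that point and subtract all recorded pole terms. This completes the table of $G_v$ for $(Z_k,\Gamma_k)$.

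## 3 Theoretical preliminaries on the perturbed subproblems

All the probabilistic information that we need comes from one estimate. A polynomial is *multi-affine* if it has degree at most one in each variable. For a set $\mathcal S$ of variables, $\partial_{\mathcal S}$ denotes the mixed derivative in those variables.

**Proposition 2.** *Let $p$ be a nonzero multi-affine polynomial in $\xi_1,\dots,\xi_q$. Then*

$$
\bigl(\mathbb E\,|\partial_{\mathcal S}p/p|^{3/2}\bigr)^{2/3}\le5^{|\mathcal S|}.
$$

*Proof.* For any $a\in\mathbb C$, comparison with the disc of area one centered at $a$ gives $\mathbb E|\xi_e-a|^{-3/2}\le4\pi^{3/4}<5^{3/2}$.

We use induction on $|\mathcal S|$. The claim is trivial if $\mathcal S$ is empty or $\partial_{\mathcal S}p\equiv0$. Otherwise take $e\in\mathcal S$. Almost surely $\partial_ep\ne0$ and $p=(\xi_e-a)\partial_ep$, where $a$ and $\partial_ep$ do not depend on $\xi_e$. Hence

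$$
\frac{\partial_{\mathcal S}p}{p}=\frac1{\xi_e-a}\cdot\frac{\partial_{\mathcal S\setminus\{e\}}(\partial_ep)}{\partial_ep}.
$$

Integrate first in $\xi_e$, and then apply the induction hypothesis to $\partial_ep$. ∎

Let $\mathcal N$ be the union of the boundaries of all cells and the circles $\Gamma_0,\dots,\Gamma_{h+1}$.

**Proposition 3.** *There are a power of two $\eta\le\min\{\theta,\varepsilon^2/(100n)\}$ and a number $0<\tau\le\eta$, depending only on $\kappa$ and with moderate reciprocals, such that the following hold for all $v$ with probability at least $1-\varepsilon/2$.*

*(a) No cell contains two zeros of $p_v$, or two zeros of $p_v^0$, counted with multiplicity.*

*(b) No zero of $p_v$ lies within distance $\tau$ of $\mathcal N$.*

*(c) The area integral $\int_{\mathbb D_2}\|G_v\|$ is moderate.*

*Proof.* Fix $z\in\mathbb D_2$ and $p\in\{p_v,p_v^0\}$. Each $\xi_e$ enters (4) through a matrix of rank at most one, so $p(z;\xi)$ is multi-affine in $\xi$. It is not the zero polynomial, because these matrices include $\gamma e_ie_i^{\mathrm H}$ for every index $i$ of the relevant subproblems.

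Put $\rho=\gamma/(20q)$. In (4), $z$ and $\xi$ occur only through the sums $\Theta(z)+\gamma\Xi$. For $|\zeta|\le\rho$, we can therefore write $p(z+\zeta;\xi)=p(z;\xi+\delta)$ with $|\delta_e|\le4\rho/\gamma=1/(5q)$. Taylor expansion in $\xi$ gives

$$
\Phi:=\max_{|\zeta|\le\rho}\Bigl|\frac{p(z+\zeta)}{p(z)}\Bigr|\le\sum_{\mathcal S}(5q)^{-|\mathcal S|}\Bigl|\frac{\partial_{\mathcal S}p(z)}{p(z)}\Bigr|.
$$

By Proposition 2 and Minkowski's inequality, $(\mathbb E\Phi^{3/2})^{2/3}\le(1+1/q)^q\le\exp(1)$. If $p$ has $j$ zeros within distance $t\le\rho$ of $z$, then Jensen's formula gives $\Phi\ge(\rho/t)^j$. Thus

$$
\Pr[\,p\text{ has at least }j\text{ zeros within distance }t\text{ of }z\,]\le5(t/\rho)^{3j/2}. \tag{11}
$$

Apply (11) with $j=2$ and $t=\eta$ at the centers of the $O(\eta^{-2})$ cells. Then (a) fails with probability $O(n\eta\rho^{-3})$.

Next cover $\mathcal N$ by $O((\eta^{-1}+h)/\tau)$ discs of radius $\tau$, and apply (11) with $j=1$ and $t=2\tau$. Then (b) fails with probability $O(n(\eta^{-1}+h)\tau^{1/2}\rho^{-3/2})$. Taking first $\eta$ and then $\tau$ of the order of sufficiently large negative powers of $\kappa$ makes both probabilities at most $\varepsilon/6$.

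Finally, the derivative of $p_v$ with respect to $(\Xi_v)_{ab}$ is $\gamma p_v\cdot(G_v)_{ba}$. Proposition 2 gives $\mathbb E\|G_v(z)\|\le5s_v^2/\gamma$. Fubini's theorem and Markov's inequality now give (c), except with probability $\varepsilon/6$. ∎

From now on, we work on the event of Proposition 3. We record three bounds, which do not deteriorate with the depth of the node.

* By (b), (c) and the mean value property on discs of radius $\tau$, the function $G_v$ is moderate on $\mathcal N$. By (5) and (6), so are $F_v$ and $F_v^{-1}$.
* By (a), the number of poles in $Z_{h+1}$ is moderate. Each residue is an integral over a cell boundary, so it is moderate.
* Consequently, $\operatorname{reg}_ZG_v$ and $\operatorname{reg}_Z(F_v-I)$ are moderate on the boundary of any union $Z$ of cells. By the maximum principle, they are moderate on all of $Z$.

The next theorem takes the place of Cauchy interlacing. Fix a smooth function $0\le\phi\le1$ that equals one on $\mathbb D_{3/2}$ and is supported in $|z|<2$. Define the smoothed eigenvalue count

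$$
\nu_v=\sum_{p_v(\lambda)=0}\phi(\lambda),
$$

where zeros are counted with multiplicity.

**Theorem 2.** *On the event of Proposition 3, every node satisfies*

$$
\Bigl|\nu_v-\sum_c\nu_c\Bigr|=O(s_v\log\kappa). \tag{12}
$$

*If $T+E$ has $m$ eigenvalues in $\mathbb D_2$, then*

$$
\max_v\nu_v\le m+\widetilde O(w),\qquad \sum_v\nu_vw_v^{\omega-1}=\widetilde O(W+mw^{\omega-1}). \tag{13}
$$

*Proof.* The distributional Laplacian of $\log|p_v|$ is $2\pi$ times the counting measure of its zeros. By (6),

$$
\nu_v-\sum_c\nu_c=\frac1{2\pi}\int_{\mathbb D_2}(\nabla^2\phi)\log|\det F_v| .
$$

Since $F_v$ has order $2s_v$,

$$
\bigl|\log|\det F_v|\bigr|\le2s_v\log\bigl(\|F_v\|+\|F_v^{-1}\|\bigr).
$$

The mean of $\|F_v\|+\|F_v^{-1}\|$ over $\mathbb D_2$ is moderate by (c), (5) and (6). Concavity of the logarithm proves (12).

All $\nu_v$ are nonnegative, and $\nu_v\le m$ at the root. Applying (12) along a path from the root gives the first part of (13). For the second part, $w_c\le w_v$ and (12) imply

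$$
\sum_c\nu_cw_c^{\omega-1}\le\nu_vw_v^{\omega-1}+\widetilde O(w_v^\omega).
$$

Let $\Sigma_k$ be the sum of $\nu_vw_v^{\omega-1}$ over the nodes of depth $k$. By (3), $\Sigma_{k+1}\le\Sigma_k+\widetilde O(W)$. Also $\Sigma_0\le mw^{\omega-1}$. Summation over $k\le h$ completes the proof. ∎

## 4 Error analysis and computational cost

### 4.1 Error at one node

We first account for rounding. Apart from the calls to Theorem 1, each step evaluates a short expression made of sums, products and inverses. The proof below shows that all operands and inverses have norm at most $(\kappa N/u)^{O(1)}$, once $S$ is scaled to have norm near one. Arithmetic with $\mathrm{polylog}(\kappa N/u)$ bits therefore evaluates each expression with absolute error at most $u$. Matrix inverses are obtained by the Newton–Schulz iteration. We include these errors in the bounds below.

The moderate numbers in this subsection do not depend on $u$ or $N$.

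**Proposition 4.** *There is a moderate $K_1$ with the following property. Suppose that the tables of the children of $v$ have error $\alpha$, where $u\le\alpha\le1/K_1$, and that the dense diagonalizations at $v$ succeed. Then the table of $G_v$ has error $K_1\alpha$. Moreover, for every box $Q$ in Step 3,*

$$
\|\widehat G_Q-G_v\|\le K_1\alpha\quad\text{on }\mathcal N\cap Q. \tag{14}
$$

*Proof.* We take $K_1$ so large that each quantity $K\alpha$ below is less than $\tau/2$. By (b), every computed pole of a child lies in the same cell as the exact pole, at distance at least $\tau/2$ from $\mathcal N$. All decisions about membership in a box are therefore correct.

*Steps 1 and 2.* The assembled table has error $K\alpha$. In (7), each discarded pole is at distance at least $\eta$ from $\Gamma_Q$, so the sum is computed with error $K\alpha$. By Proposition 1, a restriction multiplies the existing error in the quadrature values by at most $1/(1-\beta)$ and adds $K\alpha$.

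This factor is $2/\theta$ for the first restriction and $4$ for each of at most $\log_2(1/\eta)$ further restrictions. The product is at most $2\theta^{-1}\eta^{-2}$, which is moderate. Thus every table used in Step 3 has error $K\alpha$.

*Step 3: the rational approximation.* The matrices $X$ and $Y$ in (8) have moderate norms. On $\mathcal N\cap Q$, the resolvent of $\Delta$ is moderate, and Proposition 1 gives $\|\widehat F-F_v\|\le K\alpha$. Since $F_v^{-1}$ and $s_v$ are moderate, it follows that

$$
\|\widehat F^{-1}-F_v^{-1}\|\le K\alpha,\qquad|g-1|\le K\alpha\qquad\text{on }\mathcal N\cap Q, \tag{15}
$$

where, by (6) and (9),

$$
g(z):=\frac{\det\widehat F(z)}{\det F_v(z)}=\frac{\det(zI-C)}{p_v(z)}\cdot\frac{p_v^0(z)}{\det(zI-\Delta)} .
$$

By (9), the resolvent of $C$ is also moderate on $\mathcal N\cap Q$.

Let $Q_0\subset Q$ be a cell. The functions $p_v^0$ and $\det(zI-\Delta)$ have equally many zeros in $Q_0$, because the quadrature points lie outside $Q$. By (15), $g$ has winding number zero along $\partial Q_0$. Hence $C$ has as many eigenvalues in $Q_0$ as $p_v$ has zeros there. By (a), this number is zero or one.

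Suppose that it is one, and denote the two points by $\lambda_C$ and $\lambda$. The residue theorem and integration by parts give

$$
\lambda_C-\lambda+(\mu-\widehat\mu)=\frac1{2\pi\mathrm i}\oint_{\partial Q_0}z\frac{g'}g\,\mathrm dz=-\frac1{2\pi\mathrm i}\oint_{\partial Q_0}\log g\,\mathrm dz .
$$

Here $\mu$ is the zero of $p_v^0$ in $Q_0$ and $\widehat\mu$ is its computed value; the term is omitted if there is no such zero. Thus $|\lambda_C-\lambda|\le K\alpha$.

*Step 3: the diagonalization.* Put $C'=S\Lambda S^{-1}$. Since $\|C'-C\|\le u$, the resolvents of $C$ and $C'$ differ by at most $Ku$ on $\mathcal N\cap Q$. Their spectral projectors for $Q_0$ differ by less than one, so they have equal rank.

If this rank is one, the two matrices

$$
\frac1{2\pi\mathrm i}\oint_{\partial Q_0}z(zI-C)^{-1}\mathrm dz,\qquad\frac1{2\pi\mathrm i}\oint_{\partial Q_0}z(zI-C')^{-1}\mathrm dz
$$

have rank at most one and differ by at most $Ku$. Their traces are the two eigenvalues, which therefore differ by at most $Ku$. So the recorded poles correspond one-to-one to the zeros of $p_v$ in $Q$, with error $K\alpha$.

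The resolvent estimate, (6), (9) and (15) give $\|\widehat G_Q-G_v\|\le K\alpha$ on $\mathcal N\cap Q$, which proves (14). Integrating this difference over $\partial Q_0$ bounds the error in each residue by $K\alpha$.

*Step 4.* The circle $\Gamma_k$ lies in $\mathcal N\cap Z_k$, at distance at least $\tau/2$ from the exact and computed poles. Both $G_v$ and the subtracted sum are therefore evaluated with error $K\alpha$. ∎

### 4.2 The main theorem

**Theorem 3.** *Under the assumptions of Section 2.1, the following holds with probability at least $1-\varepsilon$ for the constant matrix $E$ defined by (4), which satisfies $\|E\|\le\varepsilon$.*

*Algorithm 1 returns numbers $\widehat\lambda_1,\dots,\widehat\lambda_{m'}$. There are distinct simple eigenvalues $\lambda_1,\dots,\lambda_{m'}$ of $T+E$, including all its eigenvalues in $\Omega$, such that $|\widehat\lambda_i-\lambda_i|\le\varepsilon$. The number of bit operations is*

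$$
\widetilde O\bigl(W+m\,w^{\omega-1}\bigr),
$$

*where $m$ is the number of eigenvalues of $T+E$ in $\mathbb D_2$.*

*Proof.* Take $u=\kappa^{-c_0(h+1)}$ with a sufficiently large absolute constant $c_0$. Then $N$ and the word length are $\widetilde O(1)$. There are $O(n\eta^{-2})$ dense diagonalizations, each of order at least $2N\ge28$. We repeat each until its failure probability is at most $u$. With probability at least $1-\varepsilon$, all of them succeed and the event of Proposition 3 holds.

By Proposition 4 and induction from the leaves, every table has error at most $K_1^{h+1}u$. For large $c_0$, this is less than both $1/K_1$ and $\tau/2$. The table of the root lists exactly the eigenvalues of $T+E$ in $Z_0\supset\Omega$, each in its correct cell. They are simple by (a).

It remains to count operations. The hierarchy is built in $\widetilde O(\sum_t|\mathcal B_t|)$ operations. Fix $v$, and put $s=s_v$ and $n_v=s+\nu_v+\sum_c\nu_c$. The input and output tables at $v$ have at most $n_v$ poles. Evaluating a sum of $j$ pole terms at one point is a product of a $2s\times j$ matrix and a $j\times2s$ matrix, so it costs $\widetilde O((j+s)s^{\omega-1})$.

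Step 1 costs $\widetilde O(n_vs^{\omega-1}+\sum_cs_c^2)$, and we charge the last sum to the children. Step 4 and the restrictions to the $O(\theta^{-2})$ initial boxes cost $\widetilde O(n_vs^{\omega-1})$.

By (a), the table of a cell has at most $25$ poles. Every box in Step 3 therefore has at most $25s$ poles in its table, and its matrix $C$ has order at most $(25+2N)s$. Step 3 costs $\widetilde O(s^\omega)$ for each such box.

Now consider a box that is split, with $j>25s$ poles in its table. Its four restrictions cost $\widetilde O(js^{\omega-1})$. This also covers Step 3 for those quarters that are not split again. For a given side length, each pole belongs to at most $25$ squares $Q^*$, and there are $O(\log\kappa)$ side lengths. All splits together thus cost $\widetilde O(n_vs^{\omega-1})$.

By (12), the cost charged to $v$ is $\widetilde O((w_v+\nu_v)w_v^{\omega-1})$. Summing over $v$ with (3) and (13) proves the theorem. ∎

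Suppose that $\|T(z)^{-1}\|<1/\varepsilon$ on a Jordan curve in $\mathbb D_3$. Then $T+tE$ is nonsingular on that curve for $0\le t\le1$, so $T$ and $T+E$ have equally many eigenvalues inside it. A curve around $\mathbb D_2$ thus bounds $m$ by an eigenvalue count of $T$ itself. Small curves around eigenvalues of $T$ give forward error bounds, also for defective eigenvalues.

## 5 Consequences of the main theorem

### 5.1 Linear systems and eigenvectors

The data stored in Step 3 serve as a factorization for all shifts in $\Omega$ at once.

**Theorem 4.** *On the event of Theorem 3, each of the following tasks takes $\widetilde O(W_2)$ further bit operations.*

*(i) Given $z\in\Omega$ and a unit vector $b$, compute $x$ with $\|T(z)x-b\|\le\varepsilon\|x\|$.*

*(ii) Given $i$, compute with probability at least $1-\varepsilon$ a vector $x\ne0$ with $\|T(\widehat\lambda_i)x\|\le\varepsilon\|x\|$.*

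*Proof.* Let $z\in Z_0$, and let $z'$ be a corner of a cell of $Z_0$ containing $z$. Evaluate all matrix functions at $z'$, and put $x_*=(T+E)^{-1}b$.

The vectors $a_v=U_v^{\mathrm H}T_v^{-1}b[J_v]$ satisfy the upward recursion

$$
a_v=(I-G_v\Psi_v)\Bigl(V_v^{\mathrm H}b[I_v]+\sum_cR_c^{\mathrm H}a_c\Bigr).
$$

Starting from $g_v=0$ at the root, compute downward

$$
g_v'=g_v+\Psi_v(a_v-G_vg_v),\qquad x_*[I_v]=b[I_v]-V_vg_v',\qquad g_c=R_cg_v' .
$$

To verify these formulas, assume that $T_vx_*[J_v]=b[J_v]-U_vg_v$, as holds at the root. Then $U_v^{\mathrm H}x_*[J_v]=a_v-G_vg_v$, and (4) gives $T_v^0x_*[J_v]=b[J_v]-U_vg_v'$. The block rows of this equation are the formula for $x_*[I_v]$ and the same assumption for each child.

We apply $G_v$ through (10), at cost $\widetilde O(s_v^2)$. By (3), the total is $\widetilde O(W_2)$. The two sweeps consist of $O(h+1)$ layers of linear maps of moderate norm. By (14), the computed $x$ satisfies $\|x-x_*\|\le K^{h+1}u\|b\|$. Since $\|b\|\le2\|x_*\|$, this is at most $\eta\|x_*\|$ for large $c_0$. Therefore

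$$
\|T(z)x-b\|\le(2\eta+\varepsilon/8)\|x\|+2\|x-x_*\|\le\tfrac12\varepsilon\|x\|, \tag{16}
$$

which proves (i).

For (ii), take $z=\widehat\lambda_i$ and draw the entries of $b$ independently with the distribution of the $\xi_e$. The smallest singular value of $T(z')+E$ is at most $2\eta$. If $y$ is a corresponding left singular vector, then $\|x_*\|\ge|y^{\mathrm H}b|/(2\eta)$.

Some entry of $y$ has modulus at least $n^{-1/2}$, so $\Pr[|y^{\mathrm H}b|<t]\le\pi nt^2$. Take $t=\varepsilon/(2\sqrt n)$ and use $\|b\|\le\sqrt n$. With probability at least $1-\varepsilon$,

$$
\|b\|\le(4n\eta/\varepsilon)\|x_*\|\le\tfrac12\varepsilon\|x\|.
$$

Together with (16), this proves (ii). ∎

### 5.2 Updating the eigenvalues

**Theorem 5.** *Consider a sequence of $j$ changes of single entries of the $A_l$, chosen independently of the random bits. Suppose that the assumptions of Section 2.1 remain valid with the same bags. With probability at least $1-(j+1)\varepsilon$, the output of Theorem 3 can be restored after each change in $\widetilde O((m+w)w^{\omega-1})$ bit operations, where $E$ and $m$ refer to the current problem.*

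*Proof.* Keep the matrices $\Xi_v$. The data at $v$ depend only on entries whose row or column index lies in $J_v$. A change therefore affects at most $2(h+1)$ nodes, and we rerun Algorithm 1 at these nodes.

For Step 1, store the sum of the children's quadrature values exactly in fixed point, and keep a list of the children whose tables contain poles. A changed child can then be replaced without reading the quadrature values of the others. By the proof of Theorem 3 and the first part of (13), each affected node costs $\widetilde O((m+w)w^{\omega-1})$. A union bound over the $j+1$ problems gives the probability. ∎

For a pencil of bounded bandwidth, an update thus costs $\widetilde O(m+1)$.

### 5.3 Complex symmetric problems

**Theorem 6.** *Suppose that $A_l^{\mathrm T}=A_l$ for all $l$. Then the accuracy and cost in Theorem 3 can be attained with a diagonal matrix $E$, provided that eigenvalues are listed with multiplicity, are not required to be simple, and $m$ counts those in $\mathbb D_{5/2}$.*

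*Proof.* Put $T_1=T+\varepsilon\operatorname{diag}(\xi_1,\dots,\xi_n)$ with new random variables of the same distribution. Let $p=\det T_1$ and $R=T_1^{-1}$. Since $R$ is symmetric,

$$
\varepsilon R_{ii}=\partial_ip/p,\qquad\varepsilon^2(R_{ii}R_{jj}-R_{ij}^2)=\partial_i\partial_jp/p\quad(i\ne j).
$$

Hence $|R_{ij}|\le|R_{ii}|+|R_{jj}|+\varepsilon^{-1}|\partial_i\partial_jp/p|^{1/2}$. Proposition 2 and Markov's inequality give $\Pr[\sigma_{\min}(T_1(z))\le t]\le Kt^{3/2}$ for every $z\in\mathbb D_3$.

Let $a$ be the largest power of two not exceeding $\min\{\theta,\varepsilon/2\}$. Consider the boxes of side $a$ that meet $\mathbb D_2$. They lie in $\mathbb D_{5/2}$, where $\sigma_{\min}(T_1(z))$ is $2$-Lipschitz. Cover their boundaries by $O(1/(at))$ discs of radius $t$. A union bound shows that $\sigma_{\min}(T_1)>t$ on all these boundaries, except with probability $Kt^{1/2}$. Choose $t\le a$, with $1/t$ moderate, so that this probability is at most $\varepsilon/2$.

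Now apply Algorithm 1 to $T_1/2$ with tolerance $t/2$. Its perturbation does not change the number of eigenvalues in any of these boxes. The set $Z_0$ is a union of such boxes, and each output lies in the same cell as the eigenvalue it approximates. The outputs therefore match the eigenvalues of $T_1$ in $Z_0$ within $\sqrt2a\le\varepsilon$. The same equality of counts gives the cost bound. ∎

### 5.4 Sharpness on two-dimensional grids

On a square grid with a bounded number of unknowns per point, nested dissection gives $w=O(\sqrt n)$ and $W=O(n^{\omega/2})$. Theorem 3 then costs $\widetilde O(n^{\omega/2})$ for $m\le\sqrt n$.

**Proposition 5.** *Suppose that, for some $a\ge1$, an algorithm attains the accuracy of Theorem 3, with some constant matrix $E$ of norm at most $\varepsilon$, in $\widetilde O(n^a)$ bit operations for all five-point pencils with two unknowns per grid point and $m\le\sqrt n$. Then the eigenvalues of a dense $p\times p$ matrix can be computed in the same sense in $\widetilde O(p^{2a})$ bit operations.*

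*Proof.* Let $C\in\mathbb C^{p\times p}$ with $\|C\|\le1/2$. Place unknowns $x_{ij}$ and $y_{ij}$ on a $p\times p$ grid, and impose

$$
x_{ij}=x_{i+\operatorname{sgn}(j-i),\,j}\quad(i\ne j),\qquad
y_{ij}=C_{ij}x_{ij}+\sum_{\substack{|j'-j|=1\\|j'-i|>|j-i|}}y_{ij'},\qquad
zx_{ii}=y_{ii}.
$$

After division by an absolute constant, this is an admissible five-point pencil of order $n=2p^2$. The first two groups of equations give $x_{ij}=x_{jj}$ and $y_{ii}=\sum_jC_{ij}x_{jj}$.

The block of these two groups on the unknowns other than the $x_{ii}$ is constant and, in a suitable order, unit triangular. Its inverse has entries of modulus at most one, because each unknown influences any other along at most one path. The Schur complement of this block is $zI-C$.

Let $\varepsilon$ be at most a sufficiently large negative power of $p$. A constant perturbation of norm $\varepsilon$ then changes this Schur complement to $zI-C'$, with $\|C'-C\|\le p^{O(1)}\varepsilon\le1/2$. The perturbed pencil has exactly $p\le\sqrt n$ finite eigenvalues. They are those of $C'$, and all lie in $\Omega$. ∎

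## 6 Conclusions

We showed that the eigenvalues in a disc of a sparse generalized or nonlinear problem can be computed, with high probability and a small normwise backward error, in $\widetilde O(W+mw^{\omega-1})$ bit operations. Here $m$ counts the eigenvalues of the perturbed problem in the doubled disc. The solves required by the methods on the map of [1] are replaced by contour integrals of small matrix functions attached to the elimination. The interlacing estimate (12) keeps the work on all subproblems within the cost of the factorizations and a term proportional to $m$.

We have not implemented the algorithm or optimized its logarithmic factors. It remains open whether $O(\log\kappa)$ bits of precision suffice, and whether the same cost allows a backward error that preserves an arbitrary nonsymmetric sparsity pattern.
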